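\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Characterizing When Decision Rules Make Two-Stage Wasserstein Distributionally Robust Linear Programs Independent of Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard reformulations of Wasserstein distributionally robust programs grow with the number $N$ of samples. Cho and Yang removed this growth for two-stage linear programs with an affine policy, assuming a box support and the 1-Wasserstein metric of the 1-norm. In this article, we extend their theorem to every polytopal support and every polyhedral norm: one linear program, of a scale independent of $N$, gives the worst-case expected cost exactly for all affine policies and all radii. We then prove that no further extension exists among compact convex supports, norms, finite Wasserstein orders and continuous lifted decision rules. If the order exceeds one, the rule is not affine, or the support or the norm is not polyhedral, then a reformulation that is exact for all policies and radii needs at least $N$ data-dependent coefficients, even if it uses binary variables or semidefinite constraints. In the polyhedral case, we identify the least number of coefficients as the dimension of an explicit function space. For a support with $r$ facets and a unit ball with $n$ vertices in a fixed dimension $m\geq3$, its worst-case value is $\Theta((rn)^{\lfloor m/2\rfloor})$.
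\end{abstract}

\section{Introduction}\label{sec:intro}
In a two-stage problem, some decisions are fixed in advance and the others respond to an uncertain vector once it is observed. When that vector is known only through samples, distributionally robust optimization (DRO) evaluates the response under the least favorable distribution near the empirical one. This article determines how much of the data such an evaluation has to retain when nearness is measured by a Wasserstein metric.

\subsection{Backgrounds}
Duality turns a worst-case expectation over a Wasserstein ball into a program with one block of variables and constraints per sample \cite{MEK,GK,BM}. A larger data set therefore produces a larger program. This is a serious cost when the first stage has binary variables, and it is paid repeatedly when the radius is tuned by validation.

The second stage is commonly simplified by a decision rule. An affine policy \cite{BGGN} makes the response affine in the uncertainty. A lifted rule \cite{GWK} makes it affine in a list of nonlinear features, such as piecewise linear functions or monomials. A modeler thus chooses four objects: a support, a norm, a Wasserstein order and a class of rules. We show that each of them affects whether the dependence on sample size can be removed.

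\subsection{Related Work}
The closest result is Theorem 1 of Cho and Yang \cite{CY}. For a box, the 1-norm, order one and an affine policy, they write the worst-case expected cost as a linear program (LP) that involves the data only through the sample mean. Their proof adds up the perturbations of the samples coordinate by coordinate, which uses both the box and the 1-norm. If there is no support constraint, the mean suffices for affine costs under every norm and order; see, e.g., \cite[Theorem 2.6]{Bomze}.

For other models, the data are usually compressed with an error. Mean robust optimization \cite{MRO} replaces clusters of samples by their centroids. It is lossless for affine costs when the support plays no role, and it comes with error bounds otherwise. An online version is given in \cite{WS}, and approximate coresets are constructed in \cite{Huang}. A separate question, studied in \cite{Leclere}, is when affine policies attain the fully adaptive cost.

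Exact aggregation is well developed in stochastic linear programming. It rests on the basis decomposition of parametric LPs \cite{WW} and on the chamber complexes behind fiber polytopes \cite{BS}, and it leads to adaptive partitions \cite{SL} and exact quantization \cite{FGL}. Our positive result applies this principle to the adversary's transport problem and combines it with Carath\'eodory reduction of a discrete measure, as in \cite{LL}. Our lower bound uses the Borsuk--Ulam theorem as in the theory of nonlinear widths \cite{DHM}. One step of the converse adapts the fixed-point approach to the convexity of Chebyshev sets \cite{Klee} and the induction over top-sets used for tight sets \cite{Kuiper}. We know of no earlier necessary and sufficient condition for an exact reformulation whose scale is independent of sample size.

\subsection{Contributions}
Our results concern the following conditions:
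\begin{itemize}
\item[(C1)] the Wasserstein order is one;
\item[(C2)] the decision rule is affine;
\item[(C3)] the support is a polytope;
\item[(C4)] the unit ball of the norm is a polytope.
\end{itemize}
First, under (C1)--(C4), we give an exact LP for the worst-case expected cost whose scale is independent of sample size (Theorem \ref{thm:lp}). Hence neither the box nor the 1-norm in \cite{CY} is needed. The LP is built in one pass over the data and serves all policies and radii.

Second, we prove that these four conditions are also necessary. If one of them fails, the number of data-dependent coefficients in any such reformulation grows linearly with sample size, even if only small radii have to be served (Corollary \ref{cor:main}). For product models, including the usual 2-Wasserstein ball on a box, linear growth is forced by a single radius (Corollary \ref{cor:single}).

Third, we determine the least possible number of coefficients for each polyhedral model (Theorem \ref{thm:count}) and its worst-case order in every fixed dimension $m\geq3$ (Theorem \ref{thm:worst}). This number can be exponential in $m$. Under the 1-norm, cutting one corner off a cube raises it from $m$ to at least $2^m$.

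Section \ref{sec:problem} sets up the problem. Sections \ref{sec:lp} and \ref{sec:converse} prove sufficiency and necessity, respectively. Section \ref{sec:worst} treats the worst-case scale, and Section \ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Notation.} We write $1_k$ for the all-ones vector in $\R^k$, $[x]_k$ for an entry of $x$, and $x_+$ and $x_-$ for its positive and negative parts. Index sets in subscripts select subvectors and submatrices. The Euclidean norm is $\|\cdot\|_2$, the dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and the interior of $\Xi$ is $\Xi^\circ$. Constants hidden by $O$, $\Omega$ and $\Theta$ depend only on $m$.

\section{Problem Formulation}\label{sec:problem}
Let $\Xi\subset\R^m$ be compact and convex with nonempty interior. Fix a norm $\|\cdot\|$ with unit ball $\mathcal B$ and an order $p\in[1,\infty)$, and let $\Delta$ be the diameter of $\Xi$. Samples $\xi_1,\ldots,\xi_N\in\Xi$ define the empirical distribution $\mathbb P_{\rm e}$. The ball $\mathcal P_\varepsilon(\mathbb Q)$ consists of the distributions on $\Xi$ that have a coupling with $\mathbb Q$ satisfying $\mathbb E\|y-\xi\|^p\leq\varepsilon^p$.

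We use the rule $x_2(\xi)=A\phi(\xi)+a$, where $\phi:\Xi\to\R^d$ is continuous and has $\xi$ as its first $m$ entries. We identify $u\in\R^m$ with $(u,0)\in\R^d$. Condition (C2) means that $\phi$ is affine, in which case we may take $\phi(\xi)=\xi$. We call $(\Xi,\|\cdot\|,p,\phi)$ the \emph{model}. The two-stage problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x_1\in\mathcal X_1,\,A,\,a}\quad&c_1^\top x_1+c_2^\top a+h(A^\top c_2,\varepsilon)\\
\text{s.t.}\quad&A_1x_1+A_2(A\phi(\xi)+a)+A_3\xi\leq b\quad\forall\xi\in\Xi,
\end{aligned}
\end{equation}
where $\mathcal X_1$ is a mixed-binary polyhedral set, $c_2\neq0$, and
\begin{equation}\label{eq:h}
h(w,\varepsilon):=\sup_{\mathbb P\in\mathcal P_\varepsilon(\mathbb P_{\rm e})}\mathbb E_{\mathbb P}[w^\top\phi(\xi)].
\end{equation}
The data enter only through $h$. As in \cite[Theorem 1]{CY}, we seek a reformulation of (\ref{eq:h}) that is valid for every $A$, and thus for every $w\in\R^d$. Define
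\[
\psi_w(\xi):=\max_{y\in\Xi}\{w^\top\phi(y)-\|y-\xi\|^p\},\qquad
\F:=\operatorname{span}\bigl(\{1\}\cup\{\psi_w:w\in\R^d\}\bigr).
\]
We regard these as functions on $\Xi$. Each $\psi_w$ is Lipschitz with constant $p\Delta^{p-1}$. We call $\rho:=\dim\F-1$, which may be infinite, the \emph{rank} of the model. The next proposition shows that $h$ carries the same information as the sample averages of the functions in $\F$.

\begin{proposition}\label{prop:dual}
(a) For every distribution $\mathbb Q$ on $\Xi$ and every $\varepsilon>0$,
\begin{equation}\label{eq:dual}
\sup_{\mathbb P\in\mathcal P_\varepsilon(\mathbb Q)}\mathbb E_{\mathbb P}[w^\top\phi]=\inf_{\lambda>0}\lambda\bigl(\varepsilon^p+\mathbb E_{\mathbb Q}[\psi_{w/\lambda}]\bigr).
\end{equation}
(b) Let $y_i$ attain the maximum defining $\psi_w(\xi_i)$, and let $\varepsilon_0\in(0,\infty]$ satisfy $\frac1N\sum_i\|y_i-\xi_i\|^p<\varepsilon_0^p$. Then
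\begin{equation}\label{eq:inverse}
\frac1N\sum_{i=1}^N\psi_w(\xi_i)=\sup_{0<\varepsilon<\varepsilon_0}\{h(w,\varepsilon)-\varepsilon^p\}.
\end{equation}
\end{proposition}
\begin{proof}
By strong duality \cite{GK,BM}, the left side of (\ref{eq:dual}) is the infimum over $\lambda\geq0$ of $\lambda\varepsilon^p+\mathbb E_{\mathbb Q}\max_{y\in\Xi}\{w^\top\phi(y)-\lambda\|y-\xi\|^p\}$. This expression is continuous in $\lambda$, which gives (a). Taking $\lambda=1$ gives ``$\geq$'' in (\ref{eq:inverse}). For the reverse inequality, put $\varepsilon_*^p=\frac1N\sum_i\|y_i-\xi_i\|^p$. The empirical distribution of the $y_i$ shows that $h(w,\varepsilon)\geq\frac1N\sum_i\psi_w(\xi_i)+\varepsilon_*^p$ for $\varepsilon>\varepsilon_*$. Let $\varepsilon\downarrow\varepsilon_*$.
\end{proof}

A lower bound on the scale of a reformulation needs some regularity, since arbitrary data can be encoded in the digits of one real number. Call a map \emph{tame} if it is definable in the ordered real field with exponentiation. Tame maps include all semialgebraic maps and $t\mapsto t^p$. They are closed under composition and under partial suprema and infima over definable sets. The structure is o-minimal \cite{Wilkie}, so a tame map from a subset of $\R^K$ to $\R^k$ has an image with empty interior when $K<k$ \cite[Chapter 4]{vdD}.

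\begin{definition}\label{def:K}
Let $\mathcal E\subseteq(0,\infty)$ be an interval or a single point. An \emph{exact reformulation with $K$ coefficients} on $\mathcal E$ consists of a map $S:\Xi^N\to\R^K$ and a function $\Phi$ such that
\[
h(w,\varepsilon)=\Phi\bigl(S(\xi_1,\ldots,\xi_N),w,\varepsilon\bigr)
\]
for all samples, all $w\in\R^d$ and all $\varepsilon\in\mathcal E$, and such that $S$ is continuous or $\Phi$ is tame. Both may depend on $N$. The least such $K$ is denoted by $K_N(\mathcal E)$, and $K_N:=K_N((0,\infty))$.
\end{definition}

The first alternative covers every continuous summary of the data, however it is decoded. The second covers linear, second-order cone and semidefinite programs, with or without binary variables, in which $w$ and $\varepsilon$ appear as parameters and $K$ entries depend on the data in an arbitrary way. Storing the samples gives $K_N\leq mN$, whereas \cite{CY} gives $K_N\leq m$ for its model. Our question is: \emph{for which models does $K_N$ stay bounded, and what is its value then?}

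\section{Independence of Sample Size}\label{sec:lp}
In this section we assume (C1)--(C4). Write $\Xi=\{\xi:M\xi\leq g\}$ with one row for each of its $r$ facets, and put $s(\xi):=g-M\xi$. Let the columns of $V\in\R^{m\times n}$ be the vertices of $\mathcal B$.

\begin{theorem}\label{thm:lp}
Under (C1)--(C4), we have $\rho\leq m2^{r+n}$ and $\rho=O((rn)^{\lfloor m/2\rfloor})$. For any $N$ and any samples, there are a set $\mathcal S$ of at most $\rho+1$ sample indices and probability weights $(\alpha_i)_{i\in\mathcal S}$ such that, for all $w\in\R^m$ and $\varepsilon>0$,
\begin{equation}\label{eq:lp}
\begin{aligned}
h(w,\varepsilon)=\min_{\lambda\geq0,\ \gamma_i\in\R^r_+}\quad&\lambda\varepsilon+\sum_{i\in\mathcal S}\alpha_i\bigl(w^\top\xi_i+s(\xi_i)^\top\gamma_i\bigr)\\
\text{s.t.}\quad&V^\top(w-M^\top\gamma_i)\leq\lambda1_n\quad\forall i\in\mathcal S.
\end{aligned}
\end{equation}
\end{theorem}
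\begin{proof}
Put $D:=MV$ and $c(w):=V^\top w-1_n$. Since $\|q\|=\min\{1_n^\top\theta:V\theta=q,\ \theta\geq0\}$,
\begin{equation}\label{eq:param}
\psi_w(\xi)=w^\top\xi+\max\{c(w)^\top\theta:D\theta\leq s(\xi),\ \theta\geq0\}.
\end{equation}
Here $\xi$ affects only primal feasibility and $w$ only dual feasibility. We use this to separate the two variables.

To remove degeneracy, we use the standard lexicographic perturbation. Let $\eta^{(k)}:=(\eta,\eta^2,\ldots,\eta^k)$ for $\eta>0$, and replace $s$ by $s+\eta^{(r)}$ and $c$ by $c-\eta^{(n)}$. A basis is a pair $(I,J)$ of row and column sets with $|I|=|J|\leq m$ and $D_{IJ}$ nonsingular; the empty pair is allowed. Its primal and dual solutions are
\[
\theta_J=D_{IJ}^{-1}(s+\eta^{(r)})_I,\qquad\gamma_I=D_{IJ}^{-\top}(c-\eta^{(n)})_J,
\]
with all other entries zero. The entries of $\theta_J$ and $\gamma_I$, the primal slacks outside $I$, and the dual slacks outside $J$ are nonzero polynomials in $\eta$. For fixed $(\xi,w)$, they therefore have constant nonzero signs for small $\eta$. Let $\chi_{IJ}(\xi)$ and $\chi^*_{IJ}(w)$ be the indicators that the basis is primal and dual feasible, respectively, for all small $\eta$.

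The perturbed LP is feasible. It is bounded because its objective is at most $w^\top V\theta$ and $V\theta$ ranges over a bounded set. Hence some basis is both primal and dual feasible. There is only one: dual nondegeneracy makes the primal optimum unique, and primal nondegeneracy recovers the basis from that optimum. This basis remains optimal at $\eta=0$, so
\begin{equation}\label{eq:separate}
\psi_w(\xi)=w^\top\xi+\sum_{(I,J)}\bigl(\chi^*_{IJ}(w)\,c_J(w)^\top D_{IJ}^{-1}\bigr)\bigl(\chi_{IJ}(\xi)\,s_I(\xi)\bigr).
\end{equation}

We next count the bases that can contribute. If $\chi_{IJ}(\xi)=1$, then $I$ is the active set of the point $\xi+V\theta$ in the polytope $\{y:My\leq g+\eta^{(r)}\}$ for all small $\eta$. If $\chi^*_{IJ}(w)=1$, then $J$ is the active set of the point $w-M^\top\gamma$ in $\{z:V^\top z\leq1_n+\eta^{(n)}\}$ for all small $\eta$. Let $\mathcal A$ be the set of bases for which $I$ and $J$ are active sets of points of these two polytopes for all small $\eta$. Active sets correspond to faces, and an $m$-polytope with at most $r$ facets has $O(r^{\lfloor m/2\rfloor})$ faces \cite{McMullen}. Thus $|\mathcal A|=O((rn)^{\lfloor m/2\rfloor})$, and clearly $|\mathcal A|\leq2^{r+n}$. By (\ref{eq:separate}), $\F$ lies in the span of the entries of
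\begin{equation}\label{eq:T}
T(\xi):=\bigl(1,\ \xi,\ (\chi_{IJ}(\xi)s_I(\xi))_{(I,J)\in\mathcal A}\bigr).
\end{equation}
The empty basis contributes no entry, so there are at most $1+m|\mathcal A|$ entries. This proves both bounds on $\rho$.

Let $1,f_1,\ldots,f_\rho$ be a basis of $\F$. Carath\'eodory's theorem, applied to the points $(f_1(\xi_i),\ldots,f_\rho(\xi_i))$, gives a distribution $\mathbb Q=\sum_{i\in\mathcal S}\alpha_i\delta_{\xi_i}$ with $|\mathcal S|\leq\rho+1$ that has the same expectations as $\mathbb P_{\rm e}$ on $\F$. By (\ref{eq:dual}), replacing $\mathbb P_{\rm e}$ by $\mathbb Q$ does not change $h$. Finally, LP duality as applied to (\ref{eq:param}) gives, for every $\lambda\geq0$,
\[
\max_{y\in\Xi}\{w^\top y-\lambda\|y-\xi\|\}=w^\top\xi+\min_{\gamma\geq0}\{s(\xi)^\top\gamma:V^\top(w-M^\top\gamma)\leq\lambda1_n\}.
\]
Substitution in (\ref{eq:dual}) yields (\ref{eq:lp}), which is the usual dual LP \cite{MEK} for the center $\mathbb Q$.
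\end{proof}

By LP duality again, the semi-infinite constraint of (\ref{eq:problem}) holds if and only if some matrix $\Lambda\geq0$ satisfies
\[
\Lambda M=A_2A+A_3,\qquad A_1x_1+A_2a+\Lambda g\leq b.
\]
Together with (\ref{eq:lp}) for $w=A^\top c_2$, this rewrites (\ref{eq:problem}) exactly as a mixed-integer LP whose scale is independent of $N$.

Algorithm \ref{alg:reduce} computes the weights. It accepts any map $T:\Xi\to\R^R$ whose first entry is $1$ and whose entries span a space containing $\F$. A basis of $\F$ gives $R=\rho+1$, and the explicit map (\ref{eq:T}) gives $R=O((rn)^{\lfloor m/2\rfloor})$. After step $k$, we have $\sum_{i\in\mathcal S}\alpha_iT(\xi_i)=\frac1N\sum_{i\leq k}T(\xi_i)$, and the retained vectors are linearly independent. Indeed, a new vector creates at most one dependence up to scaling, and the update deletes a vector that occurs in it. Thus at most $R$ samples are retained, and (\ref{eq:lp}) holds for the output. Each sample costs one evaluation of $T$ and $O(R^3)$ arithmetic operations.

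\begin{algorithm}[t]
\caption{Sample reduction for (\ref{eq:lp})}\label{alg:reduce}
\begin{algorithmic}
\Require Samples $\xi_1,\ldots,\xi_N$ and the map $T$
\Ensure Index set $\mathcal S$ and weights $\alpha$
\State $\mathcal S\gets\emptyset$
\For{$k\gets1$ to $N$}
\State $\mathcal S\gets\mathcal S\cup\{k\}$, $\alpha_k\gets1/N$
\If{$\sum_{i\in\mathcal S}\beta_iT(\xi_i)=0$ for some $\beta\neq0$}
\State $\alpha\gets\alpha-\beta\min\{\alpha_i/\beta_i:\beta_i>0\}$
\State $\mathcal S\gets\{i\in\mathcal S:\alpha_i>0\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:box}
For $\Xi=[\underline\xi,\overline\xi]$ and the 1-norm,
\[
\psi_w(\xi)=w^\top\xi+(w-1_m)_+^\top(\overline\xi-\xi)+(-w-1_m)_+^\top(\xi-\underline\xi).
\]
So $\F$ consists of the affine functions, $\rho=m$, and $\mathbb P_{\rm e}$ can be replaced by a point mass at the sample mean. This recovers \cite[Theorem 1]{CY}.
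\end{remark}

\begin{remark}
If $\Xi$ is a product and the norm is a sum of norms on the factors, then $\psi_w$ splits into a sum and the ranks add. In a multi-period problem such as the unit commitment model of \cite{CY}, one may thus use any fixed polytope and polyhedral norm within each period, and the rank grows only linearly with the horizon.
\end{remark}

\section{Necessity of the Four Conditions}\label{sec:converse}
We return to a general model. We first show that the rank controls every exact reformulation, whatever its form.

\begin{theorem}\label{thm:count}
For every model, $\min\{N,\rho\}\leq K_N\leq\min\{mN,\rho\}$. If $\rho=\infty$, then for every $\varepsilon_0>0$,
\[
K_N((0,\varepsilon_0))\geq\lfloor\kappa N\rfloor,\qquad\kappa:=\min\{1,\tfrac12(\varepsilon_0/\Delta)^p\}.
\]
\end{theorem}
\begin{proof}
If $1,f_1,\ldots,f_\rho$ is a basis of $\F$, the sample averages of the $f_j$ are continuous in the data and determine $h$ by (\ref{eq:dual}). This gives the upper bound.

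For the lower bound, let $1\leq k\leq\min\{N,\rho\}$. Choose $w_1,\ldots,w_k$ such that $1,\psi_{w_1},\ldots,\psi_{w_k}$ are linearly independent, and put $\Psi:=(\psi_{w_1},\ldots,\psi_{w_k})$. This Lipschitz map is differentiable almost everywhere in $\Xi^\circ$. Its directional derivatives at such points span $\R^k$. Otherwise a nontrivial combination of its entries would have zero gradient almost everywhere and would be constant. Hence there are points of differentiability $z_1,\ldots,z_k\in\Xi^\circ$ and directions $u_1,\ldots,u_k$ such that the matrix $Q$ with columns $\Psi'(z_i)u_i$ is invertible.

Fix $z_0\in\Xi$. For small $t\in\R^k$, take $\xi_i=z_i+[t]_iu_i$ for $i\leq k$ and $\xi_i=z_0$ for $i>k$. The continuous map
\[
F(t):=Q^{-1}\sum_{i=1}^k\bigl(\Psi(z_i+[t]_iu_i)-\Psi(z_i)\bigr)
\]
satisfies $F(t)=t+o(\|t\|_2)$. Choose $\delta>0$ such that the samples lie in $\Xi$ and $\|F(t)-t\|_2\leq\delta/2$ whenever $\|t\|_2\leq\delta$.

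Consider an exact reformulation with $K$ coefficients, and write $S(t)$ for its coefficients on these samples. By (\ref{eq:inverse}) with $\varepsilon_0=\infty$, we have $F(t)=\Gamma(S(t))$, where $\Gamma$ is a fixed affine function of
\[
\Bigl(\sup_{0<\varepsilon<\varepsilon_0}\{\Phi(\,\cdot\,,w_j,\varepsilon)-\varepsilon^p\}\Bigr)_{j\leq k}.
\]
Suppose $K<k$. If $S$ is continuous, the Borsuk--Ulam theorem gives $t$ with $\|t\|_2=\delta$ and $S(t)=S(-t)$. This is impossible because $\|F(t)-F(-t)\|_2\geq\delta$. If $\Phi$ is tame, then so is $\Gamma$, and the image of $F$ has empty interior. But for $\|x\|_2\leq\delta/2$, the map $t\mapsto x+t-F(t)$ sends the ball of radius $\delta$ into itself, and Brouwer's theorem gives $F(t)=x$. This contradiction proves $K\geq k$.

Now let $\rho=\infty$ and $\varepsilon_0<\infty$. Cover $\Xi$ by finitely many open balls of radius $2^{-1/p}\varepsilon_0$ with centers in $\Xi$. Assign each $w$ to a ball containing a maximizer $y^*$ of $w^\top\phi$. For some ball, the assigned functions $\psi_w$ span an infinite-dimensional space. Let $z_0$ be its center, put $k=\lfloor\kappa N\rfloor$, and choose $w_1,\ldots,w_k$ as above among the vectors assigned to it. For each of them, a maximizer $y$ in the definition of $\psi_w(z_0)$ satisfies
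\[
\|y-z_0\|^p\leq\|y^*-z_0\|^p<\varepsilon_0^p/2.
\]
The $k$ moving samples add at most $k\Delta^p/N\leq\varepsilon_0^p/2$ to the average transport cost. Thus (\ref{eq:inverse}) holds with this $\varepsilon_0$, and the same argument gives $K\geq k$.
\end{proof}

It remains to determine when the rank is finite.

\begin{theorem}\label{thm:rigid}
If $\rho<\infty$, then (C1)--(C4) hold.
\end{theorem}
\begin{proof}
A function in $\F$ that vanishes on $\Xi^\circ$ is zero. Evaluations at interior points therefore span the dual of $\F$, and there are $z_0,\ldots,z_\rho\in\Xi^\circ$ and $\ell_0,\ldots,\ell_\rho\in\F$ with
\begin{equation}\label{eq:interp}
f=\sum_{j=0}^\rho f(z_j)\,\ell_j\qquad\forall f\in\F.
\end{equation}
In particular, $\F$ is closed under pointwise limits. We also use the following consequence of compactness: for continuous $f_1,f_2$ on a compact set $Y$,
\begin{equation}\label{eq:limit}
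\lim_{t\to\infty}\Bigl(\max_Y(tf_1+f_2)-t\max_Yf_1\Bigr)=\max\Bigl\{f_2(y):y\in\argmax_Yf_1\Bigr\}.
\end{equation}
For example, $t\psi_{u/t}(\xi)\to u^\top\xi$ for $u\in\R^m$. Hence $\F$ contains all affine functions.

\medskip\noindent\emph{Step 1: the order is one.}
Suppose $p>1$, and choose $u,v\in\R^m$ with $\|u\|_*=\|v\|=u^\top v=1$. For $t>0$, the maximum $\beta_t$ of $tu^\top q-\|q\|^p$ over $\R^m$ is positive and is attained at $q_t=(t/p)^{1/(p-1)}v$. The function
\[
f_t(\xi):=\psi_{tu}(\xi)-tu^\top\xi-\beta_t
\]
belongs to $\F$ and vanishes whenever $\xi+q_t\in\Xi$. For small $t$ it vanishes at every $z_j$, so it is zero by (\ref{eq:interp}). Yet it equals $-\beta_t$ at a maximizer of $u^\top\xi$ over $\Xi$. Thus $p=1$.

\medskip\noindent\emph{Step 2: the rule is affine.}
Call a nonempty compact set $Y\subseteq\Xi$ \emph{admissible} if
\[
\psi^Y_u(\xi):=\max_{y\in Y}\{u^\top y-\|y-\xi\|\}
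\]
belongs to $\F$ for every $u\in\R^m$. Applying (\ref{eq:limit}) to $\psi_{tw+u}$ shows that $\argmax_\Xi w^\top\phi$ is admissible for every $w$. In the same way, the maximizers of a linear function over an admissible set form an admissible set.

We first show that each admissible $Y$ is a retract of $\Xi$. The finitely many convex functions $u\mapsto\psi_u^Y(z_j)$ are all differentiable at some $u_0$ with $\|u_0\|_*<1$. Let $y_j$ be their gradients there. By (\ref{eq:interp}), for \emph{every} $\xi\in\Xi$ the function $u\mapsto\psi_u^Y(\xi)$ is differentiable at $u_0$, with gradient
\[
\pi(\xi):=\sum_j\ell_j(\xi)\,y_j.
\]
Every maximizer in the definition of $\psi^Y_{u_0}(\xi)$ is a subgradient of that function, and so equals $\pi(\xi)$. Hence $\pi$ maps $\Xi$ continuously into $Y$. If $\xi\in Y$, then $\xi$ is itself a maximizer because $\|u_0\|_*<1$, so $\pi(\xi)=\xi$.

Next we show that every admissible set is convex. Otherwise, take a nonconvex admissible $Y$ whose convex hull $C$ has the least dimension. A relative boundary point of $C$ maximizes over $C$ a linear function that is not constant on $C$. The maximizers of this function over $Y$ form an admissible set $Y'$ of smaller dimension, which is therefore convex. The maximizers over $C$ form the convex hull of $Y'$, which is $Y'$ itself. Thus $Y$ contains the relative boundary of $C$. Now $\pi$ maps $C$ into $C$, fixes its relative boundary, and omits a relative interior point, since $Y\neq C$. Composing with the radial projection from that point retracts $C$ onto its relative boundary. This contradicts Brouwer's no-retraction theorem.

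Finally, let $f=w^\top\phi$ and let $\overline f$ be its concave envelope on $\Xi$. Take $x\in\Xi^\circ$ and a supergradient $u$ of $\overline f$ at $x$, so that
\[
f(y)-u^\top y\leq\overline f(x)-u^\top x\qquad\forall y\in\Xi.
\]
By compactness, $(x,\overline f(x))$ is a convex combination, with positive weights, of points $(y,f(y))$ of the graph of $f$. Each of these $y$ attains equality above. The maximizers of $f(y)-u^\top y$ form an admissible set, which is convex and hence contains $x$. It follows that $f(x)=\overline f(x)$. So $f$ is concave on $\Xi^\circ$, and on $\Xi$ by continuity. The same holds for $-f$, so $f$ is affine. Since $w$ was arbitrary, $\phi$ is affine.

\medskip\noindent\emph{Step 3: the support is a polytope.}
By (\ref{eq:interp}), there is $L>0$ such that every $f\in\F$ has Lipschitz constant at most $L\max_\Xi|f|$. If $y$ is an exposed point of $\Xi$, then $\{y\}$ is admissible, so $\|y-\cdot\|\in\F$. For distinct exposed points $y$ and $y'$, the function $f=\|y-\cdot\|-\|y'-\cdot\|$ satisfies
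\[
\max_\Xi|f|\leq\|y-y'\|,\qquad f(y')-f(y)=2\|y-y'\|.
\]
Hence $\|y-y'\|\geq2/L$, and there are finitely many exposed points. A compact convex set is the closed convex hull of its exposed points \cite[Section 18]{Rock}, so $\Xi$ is a polytope. We use $M$ and $s$ as in Section \ref{sec:lp}.

\medskip\noindent\emph{Step 4: the unit ball is a polytope.}
Let $v$ be an exposed point of $\mathcal B$. There is $u$ such that $u^\top q\leq\|q\|$ for all $q$, with equality exactly on the ray $\R_+v$. We have
\[
t\bigl(\psi_{(1+1/t)u}(\xi)-(1+1/t)u^\top\xi\bigr)=\max_{q\in\Xi-\xi}\{t(u^\top q-\|q\|)+u^\top q\}.
\]
By (\ref{eq:limit}), $\F$ contains the limit as $t\to\infty$, which is the exit time
\[
\tau_v(\xi):=\max\{t\geq0:\xi+tv\in\Xi\}=\min_{k:[Mv]_k>0}\frac{[s(\xi)]_k}{[Mv]_k}.
\]
Finitely many of these piecewise affine functions span all of them. Thus a finite hyperplane arrangement cuts $\Xi^\circ$ into open cells on which every $\tau_v$ is affine. On each cell, $\tau_v$ coincides with a single term of the minimum. Label the cell by the index $k$ of that term.

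Suppose $\mathcal B$ has infinitely many exposed points. There are finitely many labelings, so we can find exposed points $v\neq v'$ that have the same labeling and whose negatives also have the same labeling. The ratio $\tau_v/\tau_{v'}$ is continuous on $\Xi^\circ$ and constant on each cell. It therefore takes finitely many values and is a constant $\alpha>0$. Likewise $\tau_{-v}=\beta\tau_{-v'}$ for some $\beta>0$.

Near a relative interior point of facet $k$, the function $\tau_v$ equals $[s(\xi)]_k/[Mv]_k$ if $[Mv]_k>0$ and is bounded away from zero otherwise. Consequently,
\[
(Mv')_+=\alpha(Mv)_+,\qquad(Mv')_-=\beta(Mv)_-.
\]
Since $\Xi$ is bounded, $M$ is injective and $\mu^\top M=0$ for some strictly positive $\mu$. Then $\mu^\top(Mq)_+=\mu^\top(Mq)_->0$ for every $q\neq0$, which forces $\alpha=\beta$. So $v'=\alpha v$, and $v'=v$ because both have norm one. This contradiction shows that $\mathcal B$ has finitely many exposed points and is a polytope.
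\end{proof}

Theorems \ref{thm:lp}--\ref{thm:rigid} together answer the question of Section \ref{sec:problem}.

\begin{corollary}\label{cor:main}
If (C1)--(C4) hold, then $\rho<\infty$ and $K_N=\rho$ for all $N\geq\rho$. If any of them fails, then $N\leq K_N\leq mN$ for all $N$, and $K_N((0,\varepsilon_0))\geq\lfloor\kappa N\rfloor$ for every $\varepsilon_0>0$, with $\kappa$ as in Theorem \ref{thm:count}.
\end{corollary}

This converse asks one reformulation to serve a range of radii, as both (\ref{eq:lp}) and the LP of \cite{CY} do. The requirement cannot simply be dropped. If $m=d=1$ and $\varepsilon$ is fixed, the two numbers $h(\pm1,\varepsilon)$ describe $h$ for every order. It can, however, be dropped for product models.

\begin{corollary}\label{cor:single}
Let $\Xi=\Xi'\times\Xi''$ and $\|(q',q'')\|^p=\|q'\|^p+\|q''\|^p$ for norms on the two factors. Suppose that the entries of $\phi$ include those of a feature map $\phi'$ on $\Xi'$, and that the resulting model on $\Xi'$ violates one of (C1)--(C4). Then for each $0<\varepsilon\leq\operatorname{diam}\Xi''$ there is $\kappa>0$ such that $K_N(\{\varepsilon\})\geq\lfloor\kappa N\rfloor$ for all $N$.
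\end{corollary}
\begin{proof}
Choose $x,u,v$ with $x\in\Xi''$, $x+\varepsilon v\in\Xi''$ and $\|v\|=\|u\|_*=u^\top v=1$. Use samples $(\xi_i',x)$, and let $h'$ be the function (\ref{eq:h}) for the first factor. Put
\[
\omega(t):=h'\bigl(w,(\varepsilon^p-t^p)^{1/p}\bigr),\qquad0\leq t\leq\varepsilon.
\]
For $\gamma\geq0$, the worst-case expectation of $w^\top\phi'(\xi')+\gamma u^\top(\xi''-x)$ at radius $\varepsilon$ is
\[
H(\gamma)=\sup_{0\leq t\leq\varepsilon}\{\omega(t)+\gamma t\}.
\]
Indeed, a coupling that spends $t^p$ on the second factor gains at most $\gamma t$ there by Jensen's inequality, and translation by $tv$ attains this gain.

Mixing couplings shows that $h'$ is concave and nondecreasing in the $p$th power of the radius. Thus $\omega$ is concave and nonincreasing, and $\omega(t)=\min_{\gamma\geq0}\{H(\gamma)-\gamma t\}$ for $0<t<\varepsilon$. This formula turns a reformulation on $\{\varepsilon\}$ into one for the first factor on $(0,\varepsilon)$. It keeps the number of coefficients, the continuity of $S$ and the tameness of $\Phi$. Corollary \ref{cor:main} now applies.
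\end{proof}

For a box with $m\geq2$, Corollary \ref{cor:single} covers the 2-Wasserstein metric of the Euclidean norm. It also covers the model of \cite{CY} as soon as the policy is allowed one interior breakpoint in one coordinate.

\section{Worst-Case Scale of the Reformulation}\label{sec:worst}
We now show that the order of the rank bound in Theorem \ref{thm:lp} is attained in each fixed dimension $m\geq3$, and that exponential growth in $m$ cannot be avoided. By Theorem \ref{thm:count}, these bounds apply to every exact reformulation on $(0,\infty)$ once $N\geq\rho$.

\begin{theorem}\label{thm:worst}
Let $p=1$ and $\phi(\xi)=\xi$.
\begin{itemize}
\item[(a)] For $m\geq2$, the support $\Xi=\{\xi\in[0,1]^m:1_m^\top\xi\leq m-\frac12\}$ with the 1-norm has $\rho\geq2^m+m-2$.
\item[(b)] For $m\geq3$ and $r,n\geq2m$, there are a support with at most $r$ facets and a unit ball with at most $n$ vertices such that $\rho=\Omega((rn)^{\lfloor m/2\rfloor})$.
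\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $J$ be a nonempty proper subset of $\{1,\ldots,m\}$, and let $w$ be twice its indicator vector. Then $w^\top q-\|q\|\leq\min\{\sum_{j\in J}[q]_j,\,1_m^\top q\}$, with equality if $q\geq0$ is supported on $J$. Hence
\[
\psi_w(\xi)-w^\top\xi=\min\Bigl\{\sum_{j\in J}(1-[\xi]_j),\ m-\tfrac12-1_m^\top\xi\Bigr\}.
\]
In $\Xi^\circ$, this function is nondifferentiable exactly on the hyperplane $\sum_{j\notin J}(1-[\xi]_j)=\frac12$. These $2^m-2$ hyperplanes are distinct and meet $\Xi^\circ$. The functions are therefore linearly independent modulo the affine functions, which also belong to $\F$.

(b) Put $k=\lfloor m/2\rfloor$. Let $\Xi$ be a product of $k$ centered regular polygons, and of $[-1,1]$ if $m$ is odd. Give the polygons the largest common even number of sides that leaves at most $r$ facets; this number is at least four. Define $Z_0$ in the same way with $n$ in place of $r$. Then $\Xi$ has $\Omega(r^k)$ edges. The polytope $Z_0$ is simple and, as $m\geq3$, has $\Omega(n^k)$ two-dimensional faces. Let $Z$ be a uniformly random rotation of $Z_0$, and set $\|q\|:=\max_{z\in Z}z^\top q$. The unit ball has at most $n$ vertices.

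For an edge $E$ of $\Xi$ and a two-dimensional face $G$ of $Z$ with normal cone $C_G$, call $E-C_G$ a \emph{wall}. Call it \emph{visible} if it meets $\Xi^\circ$. Each tangent cone of $\Xi$ contains a rotated orthant, so each wall is visible with probability at least $2^{-m}$. Moreover, the following hold almost surely:
\begin{itemize}
\item[(G1)] $\dim(L+L')=\min\{m,\dim L+\dim L'\}$ whenever $L$ is spanned by differences of vertices of $\Xi$ and $L'$ by facet normals of $Z$;
\item[(G2)] no edge of $\Xi$ is orthogonal to the difference of two distinct vertices of $Z$.
\end{itemize}
Fix a rotation with these properties and with $\Omega((rn)^k)$ visible walls.

By (G1), walls have dimension $m-1$. We claim that the walls of distinct pairs $(E,G)$ and $(E',G')$ intersect in smaller dimension. Suppose they span the same hyperplane. Then $E=E'$, since otherwise the differences of their endpoints, together with $C_G$, would span $\R^m$. Also $C_G$ and $C_{G'}$ have the same span, since otherwise they would span $\R^m$ together with the direction of $E$. The intersection is then $E-(C_G\cap C_{G'})$, which proves the claim.

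Write $E=[y_E-e,y_E+e]$. For each vertex $\zeta$ of $Z$, choose $\sigma>e^\top\zeta$ such that no vertex $z$ has $e^\top z\in(e^\top\zeta,\sigma]$. Define
\[
f_{E,\zeta}(\xi):=\max_{|t|\leq1}\{\sigma t-\|y_E+te-\xi\|\}=\min_{z\in Z}\{|\sigma-e^\top z|+z^\top(\xi-y_E)\},
\]
where the equality is the minimax theorem. The rank is finite by Theorem \ref{thm:lp}, so the face $E$ is admissible as in Step 2 of the proof of Theorem \ref{thm:rigid}. Hence $f_{E,\zeta}\in\F$.

The minimizers $z$ form a face of one of the two halves into which $\{e^\top z=\sigma\}$ cuts $Z$. The function $f_{E,\zeta}$ is nondifferentiable at $\xi$ exactly when this face contains an edge. If that edge is part of an edge of $Z$, then $\xi$ lies on one of finitely many hyperplanes orthogonal to edges of $Z$. By (G2), none of these hyperplanes contains a wall. Otherwise the edge is $G\cap\{e^\top z=\sigma\}$ for a two-dimensional face $G$. It consists of minimizers exactly when $0\in[-e,e]+\xi-y_E+C_G$, that is, when $\xi\in E-C_G$.

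On each visible wall we can therefore choose a point $x_{E,G}\in\Xi^\circ$ that lies on no other wall and on none of these hyperplanes. Let $\zeta$ be the vertex of $G$ minimizing $e^\top z$. Then $f_{E,\zeta}$ is nondifferentiable at $x_{E,G}$. In contrast, $f_{E',\zeta'}$ is differentiable there if $E'\neq E$, or if $E'=E$ and $e^\top\zeta'<e^\top\zeta$. By this triangular pattern, the functions $f_{E,\zeta}$ that arise from visible walls are linearly independent together with the constant $1$. Each pair $(E,\zeta)$ arises from at most $\binom m2$ walls because $Z$ is simple. Thus $\rho=\Omega((rn)^k)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The independence of sample size found by Cho and Yang for boxes and the 1-norm holds for all polytopal supports and polyhedral norms. Among the models considered here, affine policies of order-one polyhedral models are the only case in which the worst-case expected cost has a bounded exact reformulation for all policies and radii. In that case the rank is the least number of coefficients, and in every other case the number grows linearly with the data. Two questions remain open. One is a complete classification for a single prescribed radius. The other is how far the scale can be reduced when the recourse constraints allow only a small set of cost vectors $A^\top c_2$.

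\end{document}
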